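# On Poisson and non-Poisson large deviations of kernel density estimators under long-range dependence

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine the large deviations of the kernel density estimator, at finitely many regular values of the filter, for an instantaneously filtered Gaussian sequence. The covariance is $r(n)=n^{-\alpha}L(n)$, $0<\alpha<1$, and the spectral density is assumed to exist and to be bounded away from zero on some interval. The bandwidth $h$ at which the large deviations change character is of order $1/(Nr(N))$, whatever the Hermite rank. Narrower bandwidths give the Poisson-type exponents of independent data. For wider ones two speeds coexist: errors up to an explicit ceiling have speed $1/r(N)$, while errors beyond it keep the speed $Nh$. For the wider bandwidths, the logarithm of the probability that the estimator vanishes is asymptotic to $-c_\alpha\log(Nhr(N))/r(N)$, with an explicit constant $c_\alpha$.

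*Keywords:* Long-range dependence; Kernel density estimator; Large deviations; Hermite rank; Instantaneous filter; Riesz capacity

*AMS classification:* Primary 62G07, 60F10; secondary 60G10, 60G15

## 1. Introduction

The limit law of a kernel density estimator computed from strongly dependent data depends on the amount of smoothing (Csörgő and Mielniczuk, 1995; Ho, 1996; Wu and Mielniczuk, 2002). Let $\{X_n\}$ be a standardized stationary Gaussian sequence with covariance $r(n)$. The case of main interest is
$$r(n)=n^{-\alpha}L(n),\quad n\ge1,\quad 0<\alpha<1, \tag{1.1}$$
with $L$ slowly varying. One observes $Y_n=G(X_n)$ and estimates the marginal density $f$ by
$$\hat f_N(y)=\frac1{Nh}\sum_{n=1}^NK\Big(\frac{y-Y_n}{h}\Big),\qquad h=h(N).$$

Ho (1996) gave two conditions under which $\hat f_N(y)$ has the same normal limit as for independent data. The first involves a Hermite rank $k$ attached to the point $y$:
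$$h\sum_{n=1}^N|r(n)|^k\to0. \tag{1.2}$$
The second is meant for a statistician who does not know $G$:
$$h\sum_{n=1}^N|r(n)|\to0. \tag{1.3}$$
When $k\ge2$, (1.3) is much more restrictive than (1.2) and yields the same limit. Does the extra undersmoothing buy anything?

We show that it buys the error exponents of independent data, under a mild spectral condition and at regular values of $G$. The answer is expressed through the density $f_\delta$ of $G(X_0+\delta)$ and the *ceiling*
$$f^*(y)=\max_\delta f_\delta(y).$$
Assume (1.1) and put $\theta_N=Nh\,r(N)$, so that (1.3) means $\theta_N\to0$. If $f^*(y)>f(y)$, then (1.3) is necessary and sufficient for $\hat f_N(y)$ to obey the large deviation principle of independent data, regardless of $k$. If $f^*(y)=f(y)$, the necessary and sufficient condition is that $\limsup\theta_N$ not exceed a certain positive constant.

When $\theta_N\to\infty$, the memory can carry the estimate to any level in $(0,f^*(y)]$ at a logarithmic cost of order $1/r(N)$. It cannot carry it higher. Beyond the ceiling the exponent is that of an independent sample whose density at $y$ is $f^*(y)$. Thus an estimator with a normal limit may have a long-memory lower tail, and one with a Rosenblatt limit may have exactly the upper exponent of independent data.

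For independent observations the large deviations of $\hat f_N$ were found by Louani (1998); see also Gao (2003) and Mokkadem et al. (2005). The extensions we know of concern weak dependence (Lei and Wu, 2005; Merlevède and Peligrad, 2009). Under long memory, Ghosh and Samorodnitsky (2009) treat linear sums, and Schulte and Thäle (2016) moderate deviations in a fixed Wiener chaos.

Closest in mechanism is the work of Bolthausen and Deuschel (1993), where large deviations of the lattice free field are produced by slowly varying shifts. Capacities govern the probability that a strongly correlated field stays positive (Bolthausen et al., 1995; Feldheim et al., preprint; see also Dembo and Mukherjee, 2017). These works have no shrinking window. The window creates a second, Poisson-type source of deviations, and our results describe how the two compete.

Section 2 contains the statements and two examples. The proofs are in Section 3.

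## 2. Main theorems

Fix distinct points $y_1,\dots,y_m$. We use the following conditions.

(A1) $\{X_n\}$ has a spectral density which is bounded away from zero on some interval.

(A2) $G$ is continuously differentiable. For each $i$, the set $E_i=G^{-1}(y_i)$ is nonempty, $G'\neq0$ on $E_i$, and $\liminf_{|x|\to\infty}|G(x)-y_i|>0$.

(A3) $K$ is nonnegative, bounded and compactly supported, and $\int K=1$.

(A4) $h\to0$ and $Nh\to\infty$.

Condition (A1) is not assumed by Ho (1996). It holds whenever the spectral density tends to infinity at the origin, and it allows band-limited, hence perfectly predictable, sequences. Under (A2) each $E_i$ is finite. If $G$ has finitely many critical points, (A2) excludes only finitely many values in its range; see also Remark 2.

For $y=y_i$,
$$f_\delta(y)=\sum_{x\in E_i}\frac{\phi(x-\delta)}{|G'(x)|}=f(y)+\sum_{j\ge1}\frac{g_j(y)}{j!}\,\delta^j,\qquad g_j(y)=\sum_{x\in E_i}\frac{H_j(x)\phi(x)}{|G'(x)|},$$
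where $\phi$ is the standard normal density and $H_j$ the $j$th Hermite polynomial. The $g_j$ are the coefficients of Ho's Proposition 1. His limit theorems involve one of them, whereas the large deviations involve their whole generating function.

Write $\hat{\mathbf f}_N$, $\mathbf f$ and $\mathbf f_\delta$ for the vectors of values at $y_1,\dots,y_m$. Let $\mathcal M$ be the closed convex hull of $\{\mathbf f_\delta:\delta\in\mathbb R\}$. For $m=1$, $\mathcal M=[0,f^*(y)]$.

Let $\kappa$ be the Lebesgue measure of $\{K>0\}$. For $a\in\mathbb R^m$ and $t\in[0,\infty)^m$ set
$$\Lambda(\lambda)=\int(e^{\lambda K(u)}-1)\,du,\qquad I(a|t)=\sup_{\lambda\in\mathbb R^m}\sum_{i=1}^m\{\lambda_ia_i-t_i\Lambda(\lambda_i)\}.$$
This is the rate function for an independent sample with density $t_i$ at $y_i$.

The memory enters through the operator $Rw(s)=\int_0^1|s-s'|^{-\alpha}w(s')\,ds'$ on $L^2=L^2[0,1]$. It is compact, positive and injective. Denote its eigenvalues by $\mu_1\ge\mu_2\ge\cdots$ and its orthonormal eigenfunctions by $e_j$. For $\psi\in L^2$ put
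$$Q(\psi)=\frac12\sum_j\frac{\langle\psi,e_j\rangle^2}{\mu_j},\qquad F(\psi)=\int_0^1\mathbf f_{\psi(s)}\,ds,\qquad J(t)=\inf\{Q(\psi):F(\psi)=t\}.$$
With $B$ the beta function, let
$$c_\alpha=\frac1\pi\cos\Big(\frac{\pi\alpha}2\Big)B\Big(\frac{1+\alpha}2,\frac{1+\alpha}2\Big).$$

**Proposition 1.** (A) *A constant function $\delta$ has $Q(\delta)=c_\alpha\delta^2/2$. The minimum of $Q$ over $\mathcal C=\{\psi:|\psi|\ge1\text{ a.e.}\}$ is $c_\alpha/2$, and it is attained only at the constants $\pm1$.*

(B) *$J$ has compact level sets and vanishes only at $\mathbf f$. The closure of $\{J<\infty\}$ is $\mathcal M$. For $m=1$, $\{J<\infty\}=(0,f^*(y)]$.*

By (A1), the spectral density dominates the square of a nonzero even periodic $C^\infty$ function. We may therefore write
$$X_n=U_n+\sigma\xi_n,\qquad \xi_n=\sum_{j\in\mathbb Z}\beta_j\zeta_{n-j},\qquad E\xi_n^2=1,\quad\sigma>0. \tag{2.1}$$
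Here $U$ is stationary Gaussian, the $\zeta_j$ are iid $N(0,1)$ and independent of $U$, and $\beta_j$ decays faster than any power of $|j|$. Let $\phi_\tau$ be the $N(0,\tau^2)$ density, and define $\gamma_\tau:\mathbb R\to\mathbb R^m$ and $T_N$ by
$$\gamma_{\tau,i}(z)=\sum_{x\in E_i}\frac{\phi_\tau(x-z)}{|G'(x)|},\qquad T_N=\frac1N\sum_{n=1}^N\gamma_\sigma(U_n).$$
Then $E\gamma_\sigma(U_0+\delta)=\mathbf f_\delta$.

The next result says that, given $U$, the visits to the windows are Poisson on the exponential scale. This is so although $\xi$ may be perfectly predictable.

**Proposition 2.** *Under* (A1)–(A4), *for each $\lambda\in\mathbb R^m$,*
$$\frac1{Nh}\log E\big[e^{Nh\,\lambda\cdot\hat{\mathbf f}_N}\,\big|\,U\big]-\sum_{i=1}^mT_{N,i}\Lambda(\lambda_i)\to0,$$
*uniformly in the values of $U_1,\dots,U_N$.*

We abbreviate "large deviation principle" to LDP and follow the terminology of Dembo and Zeitouni (1998). Define
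$$I_0(a)=I(a|\mathbf f),\qquad I_\infty(a)=\min_{t\in\mathcal M}I(a|t),$$
$$I_\theta(a)=\min_{t\in\mathcal M}\{\theta^{-1}J(t)+I(a|t)\},\qquad 0<\theta<\infty.$$
Our first theorem needs no assumption on the rate of decay of $r$.

**Theorem 1.** *Assume* (A1)–(A4).

(a) *At speed $Nh$, $\hat{\mathbf f}_N$ satisfies the large deviation lower bound with rate $I_0$ and the upper bound with rate $I_\infty$.*

(b) *If* (1.3) *holds, it satisfies the LDP with speed $Nh$ and rate $I_0$.*

**Theorem 2.** *Assume* (A1)–(A4), (1.1) *and $\theta_N\to\theta\in[0,\infty]$. Then $\hat{\mathbf f}_N$ satisfies the LDP with speed $Nh$ and rate $I_\theta$. If $\theta=\infty$, it also satisfies the LDP with speed $1/r(N)$ and rate $J$.*

**Remark 1.** Let $m=1$. The rate $I_\infty(a)$ vanishes on $[0,f^*(y)]$ and equals $I(a|f^*(y))$ to the right of this interval. So Theorem 2 with $\theta=\infty$ gives
$$-\log P(\hat f_N(y)\ge a)\ \begin{cases}\asymp 1/r(N), & f(y)<a<f^*(y),\\[2pt] \sim Nh\,I(a|f^*(y)), & a>f^*(y).\end{cases}$$
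For $0<a<f(y)$, $-\log P(\hat f_N(y)\le a)\asymp1/r(N)$.

If $f^*(y)=f(y)$, the two bounds of Theorem 1(a) agree above $f(y)$. The upper exponent is then that of independent data for every covariance and every bandwidth allowed by (A1) and (A4).

We next decide exactly when the whole LDP of independent data survives. For $m=1$ put $\theta^*(y)=0$ if $f^*(y)>f(y)$, and otherwise
$$\theta^*(y)=\inf\Big\{\frac{Q(\psi)}{\kappa\,(f(y)-F(\psi))}:F(\psi)<f(y)\Big\}.$$

**Theorem 3.** *Assume* (A1)–(A4) *and* (1.1), *with $m=1$.*

(a) *$\hat f_N(y)$ satisfies the LDP with speed $Nh$ and rate $I_0$ if and only if $\limsup\theta_N\le\theta^*(y)$. If $f^*(y)=f(y)$, then $0<\theta^*(y)<\infty$.*

(b) *Let $0<\theta<\infty$. If $g_1(y)\ne0$, then $I_\theta(a)<I_0(a)$ for all $a\ge0$ other than $f(y)$. If $g_1(y)=0$, then $I_\theta=I_0$ on a neighborhood of $f(y)$.*

Since $J(0)=\infty$ and $I_\infty(0)=0$, neither speed in Theorem 2 describes an empty or nearly empty window when $\theta=\infty$. That event has a third speed.

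**Theorem 4.** *Assume* (A1)–(A4) *and* (1.1), *with $m=1$ and $\theta_N\to\infty$. Let $0\le a_N\to0$ and $\ell_N=\log\min(\theta_N,1/a_N)$, where $1/0=\infty$. Then*
$$\log P(\hat f_N(y)\le a_N)\sim-c_\alpha\,\frac{\ell_N}{r(N)}. \tag{2.2}$$
*Conditionally on $\hat f_N(y)\le a_N$,*
$$\min_{\pm}\frac1N\sum_{n=1}^N\Big(\frac{X_n}{\sqrt{2\ell_N}}\pm1\Big)^2\to0\quad\text{in probability.} \tag{2.3}$$

The constant in (2.2) does not depend on $G$, $K$ or $y$. The sequence is free to jump across the shrinking window, yet by (2.3) almost all of it moves to one side.

**Example 1.** Let $G'>0$ everywhere and $y=G(x)$. Then
$$f_\delta(y)=f(y)e^{x\delta-\delta^2/2},\qquad f^*(y)=f(y)e^{x^2/2}.$$
Hence (1.3) is necessary and sufficient in Theorem 3(a) at every such $y$ except the median $G(0)$.

At the median, $f(y)-F(\psi)\le f(y)\|\psi\|^2/2\le f(y)\mu_1Q(\psi)$, with asymptotic equality for $\psi=ce_1$ as $c\to0$. Therefore
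$$\theta^*(G(0))=\frac1{\kappa\,\mu_1f(G(0))}.$$

Now take $G(x)=x$, $y=0$ and $K$ symmetric, as in Ho's Example 2. For $\alpha>1/2$ the limit law is normal for all bandwidths, but the lower tail has speed $1/r(N)\ll Nh$ once $\theta_N\to\infty$. For $\alpha<1/2$ and sufficiently wide bandwidths the limit is a Rosenblatt law, but the upper exponent is still that of independent data.

With $G(x)=x$ and the three points $-y,0,y$, the Cauchy–Schwarz inequality shows that $t_2\le e^{y^2/2}\sqrt{t_1t_3}$ on $\mathcal M$, with equality at $\mathbf f$. A spurious sharpening of the peak,
$$\hat f_N(0)\ge e^{y^2/2}\big(\hat f_N(-y)\hat f_N(y)\big)^{1/2}+\varepsilon,$$
thus has probability at most $e^{-cNh}$ for large $N$. A spurious dip, $\hat f_N(0)<\min_\pm\hat f_N(\pm y)$, has probability at least $e^{-C/r(N)}$ when $\theta_N\to\infty$, because $(\mathbf f_\delta+\mathbf f_{-\delta})/2$ has such a dip for large $\delta$.

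**Example 2.** Let $G(x)=x^2$ and $y>0$. Then $f_\delta(y)=f(y)e^{-\delta^2/2}\cosh(\delta\sqrt y)$, so $f^*(y)>f(y)$ exactly when $y>1$. The Hermite rank is at least two, and for $\alpha>1/2$ every bandwidth satisfies (1.2). Nevertheless, at $y>1$ the LDP of independent data holds only under (1.3).

**Remark 2.** A critical value of finite order can also be treated. Let $m=1$, and suppose (A2) fails only at one point $x_0\in G^{-1}(y)$, where $G'(x_0+u)\sim pcu^{p-1}$ for an integer $p\ge2$ and some $c\ne0$. Assume $d=\int K(-cu^p)\,du>0$.

The proofs use $G$ and $K$ only through (3.1) and the support property preceding it. The substitution $G(x)-y=c\,hu^p$ near $x_0$ gives both for $d^{-1}K((y-G(\cdot))/h)$. The width is now $h^{1/p}$, the kernel is $K(-cu^p)/d$, and the weight $1/|G'|$ becomes $1$ at $x_0$ and $0$ at the other preimages. So the theorems hold for $h^{1-1/p}\hat f_N(y)/d$, with these replacements and with $\phi(x_0-\delta)$ in place of $f_\delta(y)$.

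## 3. Proofs

Positive constants $c,C$ may change from line to line and do not depend on $N$. A vector $z\in\mathbb R^N$ is identified with the step function $s\mapsto z_{\lceil Ns\rceil}$ in $L^2$, so that $\|z\|^2=N^{-1}\sum z_n^2$. On $\mathbb R^m$, $|\cdot|$ is the $\ell^1$ norm. Put $\mathcal E=\bigcup_iE_i$.

By (A2) and (A3), for small $h$ the function $K((y_i-G(\cdot))/h)$ vanishes at distance more than $C_0h$ from $E_i$, for some constant $C_0$. For $x\in E_i$ and locally bounded Borel $\chi$ with $\chi(0)=0$, a change of variable gives
$$\frac1h\int_{|z-x|\le C_0h}\chi\Big(K\Big(\frac{y_i-G(z)}h\Big)\Big)dz\to\frac1{|G'(x)|}\int\chi(K(u))\,du. \tag{3.1}$$

We repeatedly use Gaussian concentration. If $Z$ is a Gaussian element of $L^2$ whose covariance operator has norm at most $\nu$, and $\Psi$ is $l$-Lipschitz, then
$$P(|\Psi(Z)-E\Psi(Z)|>x)\le2\exp\{-x^2/(2l^2\nu)\}. \tag{3.2}$$
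For a vector with covariance matrix $\Sigma$ one can take $\nu=\|\Sigma\|/N$.

The first lemma is the Gaussian Hölder inequality and its reverse, due to Chen et al. (2015). We include a short proof of the case needed.

**Lemma 1.** *Let $(Z_1,\dots,Z_N)$ be centered Gaussian with correlation matrix $\Sigma$. Let the $\Phi_n$ be bounded Borel functions and the $p_n$ nonzero reals. If $\Sigma\le\operatorname{diag}(p_n)$ as quadratic forms, then*
$$\log Ee^{\sum\Phi_n(Z_n)}\le\sum_np_n^{-1}\log Ee^{p_n\Phi_n(Z_n)}.$$
*If $\Sigma\ge\operatorname{diag}(p_n)$, the reverse inequality holds.*

*Proof.* We may take $Z=Z(1)$, where $Z(t)$ is a Brownian motion with covariance $\Sigma$. The martingale $M_n(t)=E[e^{p_n\Phi_n(Z_n)}|Z_n(t)]$ is bounded away from $0$ and $\infty$. For $t<1$ it satisfies $dM_n=p_nb_nM_n\,dZ_n$ with an adapted $b_n$. By Itô's formula the bounded process $\prod M_n^{1/p_n}$ has relative drift $\frac12(b^\top\Sigma b-\sum p_nb_n^2)$. It is a supermartingale in the first case and a submartingale in the second. Compare $t=0$ with $t\uparrow1$. □

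**Proof of Proposition 1.** (A) The equilibrium density of the interval is
$$w_0(s)=\pi^{-1}\cos(\pi\alpha/2)\,(s(1-s))^{(\alpha-1)/2}.$$
It satisfies $Rw_0=1$ at every point of $[0,1]$ (Landkof, 1972). It belongs to $L^2$, and $\int w_0=c_\alpha$. Hence $2Q(1)=\langle w_0,Rw_0\rangle=c_\alpha$. By Cauchy–Schwarz, $\langle\psi,w_0\rangle^2\le2c_\alpha Q(\psi)$. So $\psi\ge1$ implies $Q(\psi)\ge c_\alpha/2$, strictly unless $\psi=1$.

It remains to show that $Q(|\psi|)<Q(\psi)$ when $Q(\psi)<\infty$ and $\psi$ takes both signs. By the Riesz composition formula, $R=AA^*$, where $A:L^2(\mathbb R)\to L^2$ is a multiple of the Riesz potential of order $(1-\alpha)/2$, restricted to $[0,1]$. Thus $2Q(\psi)=\min\{\|w\|^2:Aw=\psi\}$.

These potentials form the extended Dirichlet space of the symmetric $(1-\alpha)$-stable process, which is closed under taking absolute values (Fukushima et al., 2011, Section 1.5). Consequently $Q(\psi)$ is a constant times the minimum of
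$$\iint_{\mathbb R^2}\frac{(\tilde\psi(s)-\tilde\psi(s'))^2}{|s-s'|^{2-\alpha}}\,ds\,ds'$$
over the extensions $\tilde\psi$ of $\psi$ in that space. If $\tilde\psi$ takes both signs, passing to $|\tilde\psi|$ strictly decreases this integral.

(B) The level sets of $Q$ are compact in $L^2$ and $F$ is Lipschitz, which gives the first assertion. The range of $F$ lies in $\mathcal M$, and step functions produce all finite convex combinations of the $\mathbf f_\delta$. Since $\{Q<\infty\}$ is dense in $L^2$, $\{J<\infty\}$ is dense in $\mathcal M$. For $m=1$, $F$ is strictly positive, and the constant functions already produce all of $(0,f^*(y)]$. □

**Proof of Proposition 2.** The idea is to reveal all but a small multiple of $\xi$. Most of the times at which a visit to a window remains likely are then far apart, and Lemma 1 applies to them with exponents close to one.

Put $\Phi(x)=\sum_i\lambda_iK((y_i-G(x))/h)$, so that $Nh\,\lambda\cdot\hat{\mathbf f}_N=\sum_n\Phi(X_n)$. For small $h$ the $m$ terms of $\Phi$ have disjoint supports. By (3.1), for fixed $\tau>0$ and $p\ne0$,
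$$p^{-1}\log Ee^{p\Phi(z+\tau\xi_0)}=h\sum_i\gamma_{\tau,i}(z)\frac{\Lambda(p\lambda_i)}p+o(h), \tag{3.3}$$
uniformly in $z$.

Fix $U=u$ and $\varepsilon\in(0,1/2)$. All bounds below are uniform in $u$. Let $\rho$ be the covariance of $\xi$, let $p_0=\sum_j|\rho(j)|$, and choose $q$ with $\sum_{|j|>q}|\rho(j)|\le\varepsilon$. Numbers $d>0$ and $\tau\in(0,\sigma/2)$ will be chosen later. With independent copies $\xi',\xi''$ of $\xi$, represent $X_n$ as
$$X_n=Z_n+\tau\xi_n'',\qquad Z_n=u_n+\sqrt{\sigma^2-\tau^2}\,\xi_n'.$$
Call $n\in\{1,\dots,N\}$ *active* if $\operatorname{dist}(Z_n,\mathcal E)\le d$. Let $D$ be the set of active indices that have no other active index within distance $q$.

Let $\Sigma=(\rho(n-n'))_{n,n'\le N}$. Then $\|\Sigma\|\le p_0$, and the submatrix indexed by $D$ has its spectrum in $[1-\varepsilon,1+\varepsilon]$. Split a vector $b$ into its parts $b'$ on $D$ and $b''$ off $D$, and use
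$$2|b'^\top\Sigma b''|\le\varepsilon\, b'^\top\Sigma b'+\varepsilon^{-1}b''^\top\Sigma b''.$$
This gives $\operatorname{diag}(p_n^-)\le\Sigma\le\operatorname{diag}(p_n^+)$, where
$$p_n^\pm=(1\pm\varepsilon)^2\quad(n\in D),\qquad p_n^\pm=\pm2p_0/\varepsilon\quad(n\notin D).$$

Apply both parts of Lemma 1 to $\xi''$, conditionally on $Z$, and then use (3.3). Set
$$A_N=\frac1N\sum_n\gamma_\tau(Z_n),\qquad B_N=\frac1N\sum_{n\notin D}|\gamma_\tau(Z_n)|.$$
We obtain, uniformly in $Z$,
$$\Big|\frac1{Nh}\log E\big[e^{\sum\Phi(X_n)}\big|Z\big]-\sum_iA_{N,i}\Lambda(\lambda_i)\Big|\le C\varepsilon|A_N|+C_\varepsilon B_N+o(1). \tag{3.4}$$
Here $C$ does not depend on $\varepsilon$, $d$ or $\tau$, and $C_\varepsilon$ does not depend on $d$ or $\tau$.

Let $\chi:\mathbb R\to[0,1]$ be Lipschitz, equal to $1$ within distance $d$ of $\mathcal E$ and to $0$ beyond distance $2d$. An index outside $D$ is either inactive or has an active neighbor. Hence
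$$B_N\le B_N':=C\phi_\tau(d)+\frac1N\sum_{\substack{n,n'\le N\\0<|n-n'|\le q}}|\gamma_\tau(Z_n)|\,\chi(Z_{n'}).$$
Since $\sup_{j\ne0}|\rho(j)|<1$, the pairs $(Z_n,Z_{n'})$ have uniformly bounded densities. Also $\int|\gamma_\tau|$ does not depend on $\tau$. Therefore $EB_N'\le C\phi_\tau(d)+Cqd$. Choose first $d$ and then $\tau$ so that $C_\varepsilon EB_N'\le\varepsilon$.

We have $EA_N=T_N$, which is bounded independently of $\varepsilon$ and $\tau$. Both $A_N$ and $B_N'$ are Lipschitz functions of $\xi'\in L^2$, with constants independent of $N$ and $u$. By (3.2) and (3.4), outside an event of probability at most $Ce^{-cN}$,
$$\Big|\frac1{Nh}\log E\big[e^{\sum\Phi(X_n)}\big|Z\big]-\sum_iT_{N,i}\Lambda(\lambda_i)\Big|\le C\varepsilon+o(1),$$
with $C$ independent of $\varepsilon$.

On the exceptional event, (3.4) still bounds the conditional expectation by $e^{O(Nh)}$. Its contribution is negligible because $h\to0$. Take expectations over $Z$ and let $\varepsilon\to0$. □

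Splitting a kernel estimator into local noise and a smooth conditional mean is in the spirit of Wu and Mielniczuk (2002). The next lemma recombines the two parts by the usual argument for mixtures (cf. Biggins, 2004).

**Lemma 2.** *Let $J_0\ge0$ be lower semicontinuous and infinite outside $\mathcal M$. If $T_N$ satisfies the large deviation upper (lower) bound with speed $Nh$ and rate $J_0$, then $\hat{\mathbf f}_N$ satisfies the upper (lower) bound with that speed and with the good rate $\min_{t\in\mathcal M}\{J_0(t)+I(a|t)\}$.*

*Proof.* By Proposition 2 and Chebyshev's inequality, for every $\lambda$,
$$\limsup_N\frac1{Nh}\log P(|T_N-t|\le\varepsilon,\,|\hat{\mathbf f}_N-a|\le\varepsilon)\le-\inf_{|t'-t|\le\varepsilon}J_0(t')-\sum_i\{\lambda_ia_i-t_i\Lambda(\lambda_i)\}+C_\lambda\varepsilon.$$
Let $\varepsilon\to0$ and optimize over $\lambda$. A finite covering then gives the upper bound for $(T_N,\hat{\mathbf f}_N)$ on compact sets, with rate $J_0(t)+I(a|t)$. Since $T_N$ is bounded, Proposition 2 also gives exponential tightness. The bound therefore holds for closed sets, and we project it onto the second coordinate. The rate is good because $I$ is jointly lower semicontinuous and tends to infinity with $|a|$, uniformly on the compact set $\mathcal M$.

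For the lower bound, take an open set $O\ni a$, a point $t\in\mathcal M$ with $I(a|t)<\infty$, and $\eta>0$. There is an $\varepsilon>0$ such that, for large $N$,
$$P(\hat{\mathbf f}_N\in O\,|\,U)\ge e^{-Nh(I(a|t)+\eta)}\quad\text{whenever }|T_N-t|<\varepsilon.$$
Otherwise this inequality would fail along a sequence of sample sizes and values of $U$ with $T_N\to t$. Along that sequence the normalized conditional cumulant functions converge to $\sum t_i\Lambda(\lambda_i)$, which is finite and differentiable everywhere. This contradicts the Gärtner–Ellis theorem. Now multiply by $P(|T_N-t|<\varepsilon)$. □

The following lemma is of Schilder type. Part (b) is the analogue for our sequences of the shift mechanism of Bolthausen and Deuschel (1993).

**Lemma 3.** *Assume* (1.1). *Let $\{Z_n\}$ be centered stationary Gaussian with $EZ_0Z_n\sim r(n)$, and let $r(N)R_N$ be the covariance operator of $Z=(Z_1,\dots,Z_N)\in L^2$.*

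(a) *$R_N\to R$ in the operator norms of $L^2$ and of $L^\infty$.*

(b) *Let $\gamma:\mathbb R\to\mathbb R^m$ be Lipschitz and $\Gamma(\delta)=E\gamma(Z_0+\delta)$. Then $N^{-1}\sum\gamma(Z_n)$ satisfies the LDP with speed $1/r(N)$ and rate $\inf\{Q(\psi):\int_0^1\Gamma(\psi)=t\}$.*

(c) *If $b_N\to\infty$, then $Z/b_N$ satisfies the LDP in $L^2$ with speed $b_N^2/r(N)$ and rate $Q$.*

*Proof.* (a) By regular variation, the kernel of $R_N$ converges to $|s-s'|^{-\alpha}$ uniformly on $|s-s'|\ge\varepsilon$. Its absolute integral over $\{s':|s-s'|<\varepsilon\}$ is at most
$$\frac1{Nr(N)}\sum_{|n|\le\varepsilon N+1}|EZ_0Z_n|\to\frac{2\varepsilon^{1-\alpha}}{1-\alpha},$$
by Karamata's theorem. So the difference of the kernels tends to zero in $L^1(ds')$, uniformly in $s$. Schur's test gives (a). In particular $R_N^{1/2}\to R^{1/2}$ in the norm of operators on $L^2$.

(b), (c) With iid standard normal $\omega_j$, represent
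$$Z=\sqrt{r(N)}\sum_j\omega_jR_N^{1/2}e_j=Z'+Z'',$$
where $Z'$ contains the terms with $j\le l$. For fixed $l$, $E\|Z'\|\to0$. For large $N$ the covariance operator of $Z''$ has norm at most $2r(N)\mu_{l+1}$.

Put $Z^0=\sqrt{r(N)}\sum_{j\le l}\omega_j\sqrt{\mu_j}\,e_j$. Then
$$\|Z'-Z^0\|^2\le o(1)\,r(N)\sum_{j\le l}\omega_j^2,$$
so replacing $Z'$ by $Z^0$ has a superexponentially small effect in both (b) and (c).

For (b), note that for every $\psi\in L^2$,
$$\Big|E\!\int\gamma(\psi+Z'')-\int\Gamma(\psi)\Big|=\Big|E\!\int\gamma(\psi+Z'')-E\!\int\gamma(\psi+Z)\Big|\le CE\|Z'\|.$$
Conditioning on $Z'$ and using (3.2), we get
$$\limsup_Nr(N)\log P\Big(\Big|\int\gamma(Z)-\int\Gamma(Z^0)\Big|>\varepsilon\Big)\le-\frac{c\varepsilon^2}{\mu_{l+1}}.$$
For (c), $E\|Z''\|\le C$ and (3.2) give
$$\limsup_N\frac{r(N)}{b_N^2}\log P(\|Z-Z^0\|>\varepsilon b_N)\le-\frac{c\varepsilon^2}{\mu_{l+1}}.$$
In both bounds $c$ does not depend on $l$, so the approximations are exponentially good as $l\to\infty$.

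As $\eta\to0$, $(\eta\omega_j)_j$ satisfies the LDP in $\mathbb R^{\mathbb N}$ with speed $\eta^{-2}$ and rate $\frac12\sum z_j^2$. The maps $z\mapsto\sum_{j\le l}z_j\sqrt{\mu_j}\,e_j$ converge uniformly on its level sets. Theorem 4.2.23 of Dembo and Zeitouni (1998) now yields (b) and (c). □

**Proof of Theorem 1.** The covariance matrix of $(U_1,\dots,U_N)$ is dominated by that of $(X_1,\dots,X_N)$. By (3.2),
$$P(|T_N-\mathbf f|>\varepsilon)\le C\exp\Big\{-\frac{c\varepsilon^2N}{1+2\sum_{n=1}^N|r(n)|}\Big\}.$$
Condition (A1) implies $r(n)\to0$, so this probability tends to zero. Hence $T_N$ satisfies the lower bound with the rate that is $0$ at $\mathbf f$ and $\infty$ elsewhere. Under (1.3) it satisfies the matching upper bound. Lemma 2 gives (b) and the lower bound in (a).

For the upper bound in (a), let $S_U$ be the spectral density of $U$. Write $U=V+W$, with independent summands of spectral densities $(S_U-M)_+$ and $\min(S_U,M)$. Uniformly in $z$,
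$$|E\gamma_\sigma(z+W_0)-\mathbf f_z|\le CE|V_0|,$$
and this is at most $\varepsilon$ for large $M$. Hence $E[T_N|V]$ lies within $\varepsilon$ of $\mathcal M$, whatever the value of $V$.

The covariance matrices of $W$ have norm at most $2\pi M$. So (3.2) gives
$$P(\operatorname{dist}(T_N,\mathcal M)>2\varepsilon)\le Ce^{-cN}.$$
Since $h\to0$, $T_N$ satisfies the upper bound at speed $Nh$ with the rate that is $0$ on $\mathcal M$ and $\infty$ elsewhere. Apply Lemma 2. □

**Proof of Theorem 2.** Since $\sum_{n\le N}|r(n)|\sim Nr(N)/(1-\alpha)$, the case $\theta=0$ is Theorem 1(b).

By (2.1), $EU_0U_n\sim r(n)$. Lemma 3(b) shows that $T_N$ satisfies the LDP with speed $1/r(N)$ and rate $J$. For $0<\theta<\infty$ this is the LDP with speed $Nh$ and rate $J/\theta$, and Lemma 2 applies.

Let $\theta=\infty$. By Proposition 1(B), every open set $O$ meeting $\mathcal M$ contains a point where $J$ is finite. Hence $\log P(T_N\in O)\ge-C/r(N)=o(Nh)$. Lemma 2 gives the lower bound with rate $I_\infty$, and Theorem 1(a) gives the upper bound.

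Finally, $\Lambda(\lambda)=\lambda+O(\lambda^2)$ near zero and $T_N$ is bounded. Proposition 2 and Chebyshev's inequality therefore give $P(|\hat{\mathbf f}_N-T_N|>\varepsilon)\le Ce^{-cNh}$. So $\hat{\mathbf f}_N$ and $T_N$ are exponentially equivalent at speed $1/r(N)$. □

**Proof of Theorem 3.** We drop the argument $y$. All rates are infinite for $a<0$, and $I_\theta\le I_0$ always.

For $a>0$ define $\lambda_a$ by $f\Lambda'(\lambda_a)=a$. For $a=0$ set $\Lambda(\lambda_0)=-\kappa$, noting that $I(0|t)=\kappa t$. Then $\Lambda(\lambda_a)$ is continuous in $a$, is at least $-\kappa$, and vanishes only at $a=f$. The convex function $t\mapsto I(a|t)$ has derivative $-\Lambda(\lambda_a)$ at $f$. Thus
$$I(a|t)\ge I_0(a)-(t-f)\Lambda(\lambda_a), \tag{3.5}$$
and the two sides differ by $o(|t-f|)$ as $t\to f$.

(b) Suppose $g_1\ne0$. Choose $\psi$ with $Q(\psi)<\infty$ and $\int\psi\ne0$. As $f_\delta$ has a bounded second derivative in $\delta$,
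$$\theta^{-1}Q(\eta\psi)+I(a|F(\eta\psi))=I_0(a)-\eta\, g_1\Lambda(\lambda_a)\int\psi+o(\eta).$$
If $a\ne f$, this is less than $I_0(a)$ for small $\eta$ of the appropriate sign.

Suppose $g_1=0$. Then $|f_\delta-f|\le C\delta^2$, so
$$|F(\psi)-f|\le C\|\psi\|^2\le2C\mu_1Q(\psi). \tag{3.6}$$
By (3.5), $I_\theta(a)\ge I_0(a)$ whenever $2C\mu_1\theta|\Lambda(\lambda_a)|\le1$. This holds for $a$ near $f$.

(a) Theorem 2 holds along subsequences, and rate functions are unique. It therefore suffices to show, for $\theta\in(0,\infty]$, that $I_\theta\equiv I_0$ if and only if $\theta\le\theta^*$. Since $I_\infty(0)=0<\kappa f=I_0(0)$, the identity fails for $\theta=\infty$. Let $\theta<\infty$.

If $f^*>f$, let $\lambda$ solve $f^*\Lambda'(\lambda)=a$. Then
$$I_0(a)\ge I(a|f^*)+(f^*-f)\Lambda(\lambda).$$
The last term tends to infinity with $a$, while $J(f^*)<\infty$. Hence $I_\theta(a)<I_0(a)$ for large $a$.

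If $f^*=f$, then $g_1=0$, and (3.6) gives $\theta^*>0$. A large constant $\psi$ shows that $\theta^*<\infty$. For $t\in\mathcal M=[0,f]$ we have $J(t)\ge\kappa\theta^*(f-t)$. By (3.5),
$$\theta^{-1}J(t)+I(a|t)\ge I_0(a)+\kappa(f-t)(\theta^*/\theta-1).$$
So $I_\theta\equiv I_0$ if $\theta\le\theta^*$. If $\theta>\theta^*$, some $\psi$ satisfies $\theta^{-1}Q(\psi)+\kappa F(\psi)<\kappa f$, which means $I_\theta(0)<I_0(0)$. □

**Proof of Theorem 4.** Write $r=r(N)$, $\ell=\ell_N$, $b=\sqrt{2\ell}$ and $X=(X_1,\dots,X_N)$. Let $\mathcal A\subset\mathbb R^N$ be the set of values of $X$ for which $\hat f_N(y)\le a_N$. Note that
$$\ell\to\infty,\qquad a_N\le e^{-\ell},\qquad Nhe^{-\ell}\ge1/r. \tag{3.7}$$
Fix $\varepsilon\in(0,1/2)$.

*Upper bound.* Split the spectral density of $X$ at a level $M$, as in the proof of Theorem 1, to obtain $X=V+W$. Choose $M$ so that $\eta=EV_0^2<\varepsilon$. The correlation matrices of $W$ have norm at most $p=2\pi M/(1-\eta)$. Lemma 1 gives
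$$E\big[e^{-Nh\hat f_N(y)}\big|V\big]\le\exp\Big\{-\frac1p\sum_n\pi_n\Big\},\qquad\pi_n=E\big[1-e^{-pK((y-Y_n)/h)}\big|V\big].$$
By (3.1),
$$\pi_n\ge ch\exp\Big\{-\frac{(|V_n|+C)^2}{2(1-\eta)}\Big\}.$$
Since $(1-\varepsilon)^2/(1-\eta)<1-\varepsilon$, for large $N$ we have $\pi_n\ge he^{-(1-\varepsilon)\ell}$ whenever $|V_n|\le(1-\varepsilon)b$.

If there are at least $\varepsilon N$ such indices, Chebyshev's inequality and (3.7) give
$$P(X\in\mathcal A\,|\,V)\le\exp\{-(\varepsilon p^{-1}e^{\varepsilon\ell}-1)/r\}.$$
This is superexponentially small at speed $\ell/r$. If there are fewer, then $\operatorname{dist}(V/b,\mathcal C)^2\le\varepsilon+\varepsilon^2$ in $L^2$. Moreover, (3.2) gives $P(\|W\|>\varepsilon b)\le2e^{-cN\ell}$, which is also superexponentially small because $Nr\to\infty$.

Apart from these negligible events, $X\in\mathcal A$ therefore implies $\operatorname{dist}(X/b,\mathcal C)\le3\sqrt\varepsilon$. Apply Lemma 3(c) and let $\varepsilon\to0$, using the compactness of the level sets of $Q$. For every closed $\mathcal D\subset L^2$ we obtain
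$$\limsup_N\frac r\ell\log P(X\in\mathcal A,\ X/b\in\mathcal D)\le-2\inf_{\mathcal C\cap\mathcal D}Q. \tag{3.8}$$
By Proposition 1(A), the right side is $-c_\alpha$ for $\mathcal D=L^2$. It is strictly smaller when $\mathcal D$ is the complement of an open neighborhood of $\{1,-1\}$.

*Lower bound.* Let $w=\min\{(1+3\varepsilon)w_0,M\}$. By Dini's theorem, $M$ can be chosen so that $Rw\ge1+2\varepsilon$ on $[0,1]$. Also $\langle w,Rw\rangle\le(1+3\varepsilon)^2c_\alpha$.

Let $R_N$ be the operator of Lemma 3 for $X$, and set $v=bR_Nw$. This is a step function, and $v_n\ge(1+\varepsilon)b$ for all $n\le N$ when $N$ is large. The law of $X+v$ is the exponential tilt of the law of $X$ by $(b/r)\langle w,X\rangle$, a variable of variance $2\ell\langle w,R_Nw\rangle/r$. Hölder's inequality gives
$$P(X\in\mathcal A)\ge P(X+v\in\mathcal A)^{1+1/\varepsilon}\exp\{-(1+\varepsilon)\langle w,R_Nw\rangle\,\ell/r\}. \tag{3.9}$$
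We claim that
$$P(X+v\in\mathcal A)\ge e^{-C/r}. \tag{3.10}$$

For each fixed $C_1$ and large $N$,
$$P(\operatorname{dist}(X_n+v_n,\mathcal E)\le C_1h)\le Che^{-(1+\varepsilon)\ell}. \tag{3.11}$$
By passing to subsequences, it suffices to prove (3.10) in three cases.

*Case 1: $a_N=e^{-\ell}$.* By (3.11), the estimator computed from $X+v$ has mean $o(a_N)$. So $P(X+v\in\mathcal A)\to1$.

*Case 2: $\theta_N=e^\ell$ and $\log(1/h)=o(\log N)$.* If $\max_n|X_n|\le(1+\varepsilon/2)b$, then every $X_n+v_n$ is at least $\varepsilon b/2$, and the window is empty. Šidák's (1967) inequality bounds the Gaussian probability of a centered box from below by the product of the marginal probabilities. Hence
$$P(X+v\in\mathcal A)\ge(1-\theta_N^{-1-\varepsilon})^N\ge\exp\{-2\theta_N^{-\varepsilon}/(hr)\}.$$
Here $\theta_N=N^{1-\alpha+o(1)}$, so $\theta_N^{-\varepsilon}/h\to0$ and (3.10) follows.

*Case 3: $\theta_N=e^\ell$ and $h\le N^{-2d}$ for some $d>0$.* Truncate the moving average in (2.1) to $|j|\le N^d$, and call the result $\tilde\xi_n$. The variance of $\xi_n-\tilde\xi_n$ decays faster than any power of $N$, and $h\ge1/N$ for large $N$. Hence
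$$P\big(\max_{n\le N}\sigma|\xi_n-\tilde\xi_n|>h\big)\le e^{-N}.$$

Consider the events
$$\mathcal B_n=\{\operatorname{dist}(U_n+v_n+\sigma\tilde\xi_n,\mathcal E)\le(C_0+1)h\},\qquad q_n=P(\mathcal B_n|U)\le Ch.$$
Given $U$, each $\mathcal B_n$ is independent of the family of all $\mathcal B_{n'}$ with $|n-n'|>2N^d$. Since $hN^d\to0$, for large $N$ we have
$$q_n\le2q_n\prod_{|n'-n|\le2N^d}(1-2q_{n'}).$$
This is the hypothesis of the Lovász local lemma (Alon and Spencer, 2008, Lemma 5.1.1), which gives
$$P\Big(\bigcap_n\mathcal B_n^c\,\Big|\,U\Big)\ge\prod_n(1-2q_n)\ge e^{-4\sum q_n}.$$
By (3.11), $\sum Eq_n\le CNhe^{-\ell}+Ne^{-N}\le C/r$. Jensen's inequality now gives $P(X+v\in\mathcal A)\ge e^{-C/r}-e^{-N}$. This proves (3.10).

Insert (3.10) in (3.9), let $N\to\infty$ and then $\varepsilon\to0$. We obtain
$$\liminf_N\frac r\ell\log P(X\in\mathcal A)\ge-c_\alpha.$$
Together with (3.8), this proves both (2.2) and (2.3). □

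## References

N. Alon and J.H. Spencer, The Probabilistic Method (Wiley, Hoboken, 3rd ed., 2008).

J.D. Biggins, Large deviations for mixtures, Electron. Comm. Probab. 9 (2004) 60–71.

E. Bolthausen and J.-D. Deuschel, Critical large deviations for Gaussian fields in the phase transition regime, I, Ann. Probab. 21 (1993) 1876–1920.

E. Bolthausen, J.-D. Deuschel and O. Zeitouni, Entropic repulsion of the lattice free field, Comm. Math. Phys. 170 (1995) 417–443.

W.-K. Chen, N. Dafnis and G. Paouris, Improved Hölder and reverse Hölder inequalities for Gaussian random vectors, Adv. Math. 280 (2015) 643–689.

S. Csörgő and J. Mielniczuk, Density estimation under long-range dependence, Ann. Statist. 23 (1995) 990–999.

A. Dembo and S. Mukherjee, Persistence of Gaussian processes: non-summable correlations, Probab. Theory Related Fields 169 (2017) 1007–1039.

A. Dembo and O. Zeitouni, Large Deviations Techniques and Applications (Springer, New York, 2nd ed., 1998).

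N. Feldheim, O. Feldheim and S. Muirhead, Persistence and entropic repulsion of stationary Gaussian fields with spectral singularity at the origin, preprint.

M. Fukushima, Y. Oshima and M. Takeda, Dirichlet Forms and Symmetric Markov Processes (de Gruyter, Berlin, 2nd ed., 2011).

F. Gao, Moderate deviations and large deviations for kernel density estimators, J. Theoret. Probab. 16 (2003) 401–418.

S. Ghosh and G. Samorodnitsky, The effect of memory on functional large deviations of infinite moving average processes, Stochastic Process. Appl. 119 (2009) 534–561.

H.-C. Ho, On central and non-central limit theorems in density estimation for sequences of long-range dependence, Stochastic Process. Appl. 63 (1996) 153–174.

N.S. Landkof, Foundations of Modern Potential Theory (Springer, Berlin, 1972).

L. Lei and L. Wu, Large deviations of kernel density estimator in $L^1(\mathbb R^d)$ for uniformly ergodic Markov processes, Stochastic Process. Appl. 115 (2005) 275–298.

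D. Louani, Large deviations limit theorems for the kernel density estimator, Scand. J. Statist. 25 (1998) 243–253.

F. Merlevède and M. Peligrad, Functional moderate deviations for triangular arrays and applications, ALEA 5 (2009) 3–20.

A. Mokkadem, M. Pelletier and J. Worms, Large and moderate deviations principles for kernel estimation of a multivariate density and its partial derivatives, Aust. N. Z. J. Stat. 47 (2005) 489–502.

M. Schulte and C. Thäle, Cumulants on Wiener chaos: moderate deviations and the fourth moment theorem, J. Funct. Anal. 270 (2016) 2223–2248.

Z. Šidák, Rectangular confidence regions for the means of multivariate normal distributions, J. Amer. Statist. Assoc. 62 (1967) 626–633.

W.B. Wu and J. Mielniczuk, Kernel density estimation for linear processes, Ann. Statist. 30 (2002) 1441–1459.
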